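\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathcal Q}

\title{Sharp nuisance-rate requirements over all smooth parametrizations,\\ with application to causal inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ren, Su, Liu, McKeague and Zhao construct Neyman-orthogonal scores with several nuisance functions, each of which must be estimated at rate $o_p(n^{-1/4})$. We determine how far this requirement can be relaxed when the nuisance functions may be replaced by any other fixed smooth functionals of the conditional law, and any estimator may then be used. Our target is a mean involving $K$ functions defined by bounded smooth conditional estimating equations. The model is locally unrestricted, and the black-box nuisance errors are $n^{-1/2}\le\delta_1\le\delta_2\le\cdots$. If the $K$ functions are identified one at a time, then under a rank condition the best attainable risk has order $n^{-1/2}+\min\{\delta_1,\max_i\delta_i\delta_{2K+1-i}\}$. If they are identified jointly, then under a further linear independence condition the inner maximum becomes $\delta_K\delta_{2K}$. Under that condition we obtain the exact order for every dependence graph. For equally spaced rate exponents, the loss is proportional to the directed pathwidth of the graph. We apply the results to complier effects with a binary instrument.
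\end{abstract}

\section{Introduction}

A Neyman-orthogonal score makes the bias of a semiparametric estimator quadratic in the nuisance errors, which allows the nuisance functions to be fitted by machine learning \cite{CCD}. Ren et al.\ \cite{Ren} give explicit orthogonal scores when these functions solve $M$-estimation problems, possibly in successive stages. They prove asymptotic normality when every nuisance estimator is $o_p(n^{-1/4})$-consistent. Their instrumental variable example also shows that the list of nuisance functions is a matter of choice. They start from a propensity score and two complier response functions, and end with a score that involves only the propensity score and one new regression.

This freedom makes it difficult to say how far the rate condition can be weakened. The structure-agnostic lower bounds of \cite{BKW,JS} concern a list of nuisance functions fixed in advance, and leave open whether another list would tolerate larger errors. This paper proves lower bounds that hold for every smooth list and every estimator, and exhibits lists that attain them. We consider a target $\beta=E\phi(f(X);V)$, where $f(x)\in\R^K$ solves bounded smooth estimating equations given $X=x$, and the conditional law of $V$ is locally unrestricted.

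We make two contributions. The first is the exact set of nuisance rates that are compatible with root-$n$ estimation. Let the functions on the list be estimated at rates $n^{-\alpha_i}$, where $1/2>\alpha_1\ge\alpha_2\ge\cdots$. The answer depends on how $f$ is identified.
\begin{itemize}
\item[]\textbf{Case I}. The components of $f$ are identified one at a time (subsection~\ref{s:seq}). Under a rank condition, some list permits root-$n$ estimation if and only if $\alpha_i+\alpha_{2K+1-i}\ge1/2$ for all $i\le K$.
\item[]\textbf{Case II}. Each equation involves every component of $f$ (subsection~\ref{s:joint}). Under a linear independence condition on the derivatives of the score, the requirement becomes $\alpha_K+\alpha_{2K}\ge1/2$.
\end{itemize}
Theorem~\ref{t:graph} covers every dependence graph between these extremes. The exponent $1/4$ can therefore be redistributed among the $2K$ most accurate estimators, but their average exponent cannot be lowered. Joint identification also limits the redistribution. With $K=2$ and exponents $(3/8,1/4,1/4,1/8)$, the best rate is $n^{-1/2}$ in Case I and $n^{-3/8}$ in Case II. The Hessian of the target has the same rank and signature in both cases, so these invariants do not explain the gap. It comes from an integrability obstruction.

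The second contribution concerns a slowly estimated $f$. Under a similar independence condition, suppose that the functions estimated at rate $n^{-1/4}$ or faster are variation independent of $f$. We show that root-$n$ estimation requires at least $K(K+3)/2$ such functions. For strongly convex criteria this number suffices, and $f$ may then be estimated at rate $n^{-1/6}$ in $L^3$.

Section~\ref{s:main} states the results and compares them with earlier work. Section~\ref{s:iv} treats the instrumental variable model of \cite{Ren}, and Section~\ref{s:con} concludes. All proofs are in the Appendix.

\section{Optimal semiparametric estimation with unequal nuisance rates}\label{s:main}

We observe $n$ independent copies of $W=(X,V)\sim P$, with empirical measure $\mathbb P_n$. The law of $X$ is known and atomless. The conditional law $P_x$ of $V$ given $X=x$ belongs to a class $\Q$, and its dependence on $x$ is only required to be measurable. We write $Q\varphi=\int\varphi\,dQ$ and $[K]=\{1,\dots,K\}$.

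Let $\phi(f;v)\in\R$ and $r(f;v)\in\R^K$ be known functions. For $Q\in\Q$, let $f(Q)$ solve $Qr(f;V)=0$. The target is
\[
\beta(P)=E\,\Phi(P_X),\qquad \Phi(Q)=Q\phi(f(Q);V).
\]
In $M$-estimation, $r$ collects the derivatives of the criterion functions. Put
\[
J(Q)=Q\,\partial_f r(f(Q);V),\qquad h(Q)=-J(Q)^{-\top}Q\,\partial_f\phi(f(Q);V),
\]
where $J_{kl}=Q\,\partial_{f_l}r_k$. With $\zeta=(f,h)\in\R^{2K}$, the orthogonal score is $\psi^*-\beta$, where
\begin{equation}\label{e:score}
\psi^*(\zeta;v)=\phi(f;v)+h^\top r(f;v).
\end{equation}
For $K=1$ this is the score in \cite[Theorem 2]{Ren}. For two successive stages it is the score in \cite[Theorem 3]{Ren}, with $h=(h_{10}+h_{30},h_{20})$ in the notation of that paper.

\begin{assumption}\label{a:1}
There are $B<\infty$, $c_0\in(0,1/2)$ and $Q_0\in\Q$ with the following properties.
\begin{itemize}
\item[(a)] (Smoothness) The functions $\phi$, $r$ and their derivatives in $f$ up to order four are continuous in $f$ and uniformly bounded for $f\in[-B,B]^K$.
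\item[(b)] (Identification) For each $Q\in\Q$, $f(Q)$ is the only root in this cube and is an interior point. The matrices $J(Q)^{-1}$ exist and are uniformly bounded.
\item[(c)] (Locally unrestricted model) $\Q$ contains every law $Q$ with $|dQ/dQ_0-1|\le c_0$.
\item[(d)] (Rank) At $\zeta_0=\zeta(Q_0)$, the vector $\nabla_\zeta\psi^*(\zeta_0;V)$ has a nonsingular covariance matrix under $Q_0$.
\end{itemize}
\end{assumption}

A \emph{parametrization} is a list $\theta=(\theta_1,\dots,\theta_N)$ of measurable real functionals on $\Q$ that do not depend on $n$. We require the map $\eta\mapsto\theta((1+\eta^\top s)Q_0)$ to be twice continuously differentiable near $0$ for every finite vector $s$ of bounded functions with $Q_0s=0$. The corresponding nuisance functions are $x\mapsto\theta_i(P_x)$. Examples include the components of $f$, $h$ and $J$, conditional means of bounded variables, and all smooth combinations of these.

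The analyst receives pilots $\hat\theta_i(x)$. They are trained on an independent sample and are treated as fixed. Their error bounds satisfy, after relabeling,
\begin{equation}\label{e:delta}
n^{-1/2}\le\delta_1\le\dots\le\delta_N\le1 .
\end{equation}
We pad the list with constant functionals and errors $\delta_i=1$ whenever an index exceeds $N$. Following \cite{BKW}, we define for $2\le q\le\infty$
\[
R_{n,q}(\theta,\delta)=\sup_{\hat\theta}\ \inf_{\hat\beta}\ \sup\Big\{E_P|\hat\beta-\beta(P)|:\ \|\hat\theta_i(X)-\theta_i(P_X)\|_q\le\delta_i\text{ for all }i\Big\}.
\]
The infimum is over all estimators, which may use the pilots and $\delta$, and an empty supremum is zero. The risk is nonincreasing in $q$. We prove all lower bounds for $q=\infty$, so they hold for every $q$. Constants never depend on $n$ or $\delta$.

Let $r_k$ involve only the coordinates $f_l$ with $l\in I_k$, where $k\in I_k$. The \emph{dependence graph} has an arrow $l\to k$ when $l\in I_k$ and $l\ne k$. For $L\subseteq[K]$, the equations that involve $L$ form the set
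\[
\Gamma(L)=\{k:I_k\cap L\ne\emptyset\}\supseteq L.
\]
For an ordering $\sigma$ of $[K]$, put $L_i^\sigma=\{\sigma(i),\dots,\sigma(K)\}$ and
\begin{equation}\label{e:rho}
\rho_\sigma(\delta)=\max_{i\le K}\ \delta_i\,\delta_{K+|\Gamma(L_i^\sigma)|},\qquad
\rho(\delta)=\min_\sigma\rho_\sigma(\delta).
\end{equation}
Let $\theta^\sigma$ be the parametrization that lists $f_{\sigma(1)},\dots,f_{\sigma(K)}$ and then the components of $h$. The latter are ordered so that each of the nested sets $\Gamma(L_K^\sigma)\subseteq\dots\subseteq\Gamma(L_1^\sigma)$ is an initial segment. The usual analysis of orthogonal scores \cite{CCD} gives the following benchmark.

\begin{proposition}\label{p:upper}
Let Assumption~\ref{a:1}(a,b) hold, and truncate pilots to the known bounds on their targets.
\begin{itemize}
\item[(i)] With $L^2$ errors $\delta$ for $\theta^\sigma$, the estimator $\hat\beta=\mathbb P_n\psi^*(\hat\zeta(X);V)$ satisfies
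\[
E\big|\hat\beta-\beta-(\mathbb P_n-P)\psi^*(\zeta(P_X);V)\big|\le C\{\rho_\sigma(\delta)+\delta_{2K}n^{-1/2}\}.
\]
In particular, $R_{n,2}(\theta^\sigma,\delta)\le C\{n^{-1/2}+\rho_\sigma(\delta)\}$.
\item[(ii)] If $\theta_1=\Phi$, then $R_{n,2}(\theta,\delta)\le C\delta_1$.
\end{itemize}
\end{proposition}

The rest of this section asks whether any other parametrization can improve on these $K!+1$ choices.

\subsection{Semiparametric model with sequentially identified nuisance functions}\label{s:seq}

The equations can be solved one at a time when the dependence graph is acyclic. If $\sigma$ is the order of solution, then $\Gamma(L_i^\sigma)=L_i^\sigma$, and $\rho(\delta)$ equals
\[
\rho_0(\delta)=\max_{i\le K}\ \delta_i\,\delta_{2K+1-i}.
\]
The smallest error is paired with the largest, the second smallest with the second largest, and so on.

\begin{theorem}[Optimal rate in the sequential model]\label{t:seq}
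Let Assumption~\ref{a:1} hold.
\begin{itemize}
\item[(i)] Whatever the graph, every parametrization $\theta$ has a constant $c>0$ such that, for all $n$ and all $\delta$ as in \eqref{e:delta},
\[
R_{n,\infty}(\theta,\delta)\ge c\big[n^{-1/2}+\min\{\delta_1,\rho_0(\delta)\}\big].
\]
\item[(ii)] If the graph is acyclic, one of the parametrizations in Proposition~\ref{p:upper} attains this order with $L^2$ errors.
\end{itemize}
\end{theorem}

\begin{remark}[Comparison with \cite{Ren}]
Consider the two-stage model of \cite[Theorem 3]{Ren} with a target of our form. Order the nuisance functions as $(f_0,\mu_0,h_{20},h_{10}+h_{30})$, with errors $\delta_1\le\dots\le\delta_4=o(1)$. By Proposition~\ref{p:upper}, the asymptotic expansion of that theorem holds as soon as
\[
\delta_1\delta_4+\delta_2\delta_3=o(n^{-1/2}).
\]
Conversely, suppose that $\sqrt n\,\delta_1\to\infty$. Then Theorem~\ref{t:seq} shows that this condition, with $O$ in place of $o$, is necessary for root-$n$ estimation under any parametrization.
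\end{remark}

\subsection{Semiparametric model with jointly identified nuisance functions}\label{s:joint}

The bias of \eqref{e:score} contains the term $\sum_l\{J^\top(\hat h-h)\}_l(\hat f_l-f_l)$. This suggests using the components of $J^\top(\hat h-h)$ as nuisance errors, which would give $\rho_0$ for every graph. That works if $r$ is affine in $f$ with a known matrix $J$. When $J$ varies with the law, however, $J^\top dh$ need not be the differential of any functional. The next condition ensures that $J$ does vary.

The blocks of the Hessian $\nabla^2_\zeta\psi^*$ that can be nonzero have entries $\partial^2_{f_lf_m}\psi^*$, $l\le m$, and $\partial_{f_l}r_k$. Call such an entry \emph{free} if it depends on $v$ for some $\zeta$. Let $\xi(\zeta;v)$ list the components of $\nabla_\zeta\psi^*$ and the free entries. If $\partial_{f_l}r_k\equiv\partial_{f_k}r_l$, as happens when both come from one criterion, this entry is listed once.

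\begin{assumption}\label{a:2}
The vector $\xi(\zeta_0;V)$ has a nonsingular covariance matrix under $Q_0$.
\end{assumption}

\begin{theorem}[Optimal rate for an arbitrary dependence graph]\label{t:graph}
Let Assumptions~\ref{a:1} and \ref{a:2} hold. Suppose also that
\begin{itemize}
\item[(a)] $\partial^2_{f_lf_l}\psi^*$ is free for every $l$;
\item[(b)] $\partial_{f_l}r_k$ is free for every $k$ and every $l\in I_k$.
\end{itemize}
Then the following statements hold.
\begin{itemize}
\item[(i)] For every parametrization $\theta$ there are an ordering $\sigma$ and a constant $c>0$ such that, for all $n$ and all $\delta$ as in \eqref{e:delta},
\[
R_{n,\infty}(\theta,\delta)\ge c\big[n^{-1/2}+\min\{\delta_1,\rho_\sigma(\delta)\}\big].
\]
\item[(ii)] The best order of risk over all parametrizations is $n^{-1/2}+\min\{\delta_1,\rho(\delta)\}$. One of the parametrizations in Proposition~\ref{p:upper} attains it with $L^2$ errors.
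\end{itemize}
\end{theorem}

A parametrization could try to exploit $J^\top dh$ by spending some of its accurate estimators on entries of $J$. The proof shows that this always uses at least as many accurate estimators as it saves. Table~\ref{tab} evaluates $\rho$ for common structures.

\begin{table}[h]
\centering
\caption{The quantity $\rho(\delta)$ in \eqref{e:rho}. In the third row, $K_s$ is the number of functions in the first $s$ stages, $K_0=0$, and each equation involves all functions in its own and earlier stages.}\label{tab}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|}
\hline
\textbf{Identification of $f$} & $\rho(\delta)$\\ \hline
One function at a time & $\max_{1\le i\le K}\delta_i\delta_{2K+1-i}$\\ \hline
A single directed cycle, $K\ge2$ & $\max_{2\le i\le K}\delta_i\delta_{2K+2-i}$\\ \hline
Successive vector-valued stages & $\max_s\delta_{K_s}\delta_{2K-K_{s-1}}$\\ \hline
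All functions jointly & $\delta_K\delta_{2K}$\\ \hline
\end{tabular}
\end{table}

For a general graph, define
\[
\mathrm{pw}=\min_\sigma\max_{i\le K}|\Gamma(L_i^\sigma)\setminus L_i^\sigma|.
\]
This is the directed vertex separation number of the graph, which equals its directed pathwidth \cite{Kin,YC}. It is $0$ for acyclic graphs, $1$ for a cycle and $K-1$ for the complete graph.

\begin{corollary}[Rate exponents]\label{c:exp}
Let $\delta_i=n^{-\alpha_i}$ with fixed $1/2>\alpha_1\ge\alpha_2\ge\dots\ge0$. Call $\alpha$ feasible if $R_{n,q}(\theta,\delta)=O(n^{-1/2})$ for some parametrization $\theta$. The following statements hold for every $q\in[2,\infty]$.
\begin{itemize}
\item[(i)] Under Assumption~\ref{a:1}, feasibility requires $\alpha_i+\alpha_{2K+1-i}\ge1/2$ for all $i\le K$. In particular, $\alpha_K\ge1/4$ and the mean of $\alpha_1,\dots,\alpha_{2K}$ is at least $1/4$. For acyclic graphs the $K$ inequalities are also sufficient.
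\item[(ii)] Under the conditions of Theorem~\ref{t:graph}, $\alpha$ is feasible if and only if some ordering $\sigma$ satisfies $\alpha_i+\alpha_{K+|\Gamma(L_i^\sigma)|}\ge1/2$ for all $i\le K$.
\item[(iii)] Under the same conditions, let $\alpha_1,\dots,\alpha_{2K}$ be equally spaced, with spacing $\tau$ and mean $\bar\alpha$. Then $\alpha$ is feasible if and only if
\[
\bar\alpha\ge\frac14+\frac{\tau}{2}\,\mathrm{pw}.
\]
\end{itemize}
\end{corollary}

The following example shows that the conditions of Theorem~\ref{t:graph} can be met for every graph.

\begin{example}[Prediction error of a varying-coefficient regression]
Let $V=(T,Y,U,Y')$, where $T,U\in\R^K$ are regressors at baseline and follow-up, and $Y,Y'$ are the responses. Put
\[
r_k(f;V)=T_k\Big(\sum_{l\in I_k}T_lf_l-Y\Big),\qquad \phi(f;V)=(Y'-U^\top f)^2 .
\]
If $I_k=[K]$ for all $k$, then $f(x)$ is the conditional least squares coefficient. If $I_k=\{1,\dots,k\}$, it is obtained stagewise by regressing the current residual on $T_k$. In both cases $\beta$ is the prediction error at follow-up.

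Let $Q_0$ be uniform on $[-1,1]^{2K+2}$, and let $\Q$ be the neighborhood in Assumption~\ref{a:1}(c) with $c_0$ small. Then $\zeta_0=0$ and $3J(Q_0)$ is the identity. Up to nonzero constants, $\xi(\zeta_0;V)$ consists of the distinct monomials $U_lY'$, $T_kY$, $U_lU_m$ and $T_kT_l$ with $l\in I_k$. Hence Theorem~\ref{t:graph} applies.

Take $K=2$ and $\alpha=(3/8,1/4,1/4,1/8)$. For the stagewise fit, $\rho=n^{-1/2}$. For the joint fit, $\rho=\delta_1=n^{-3/8}$, and no parametrization or estimator improves on this rate.
\end{example}

\begin{remark}[Comparison with \cite{BKW,JS}]
The closest earlier result is that of Jin and Syrgkanis \cite{JS}. For a linear functional of one generalized regression $\gamma$ with debiasing weight $\alpha$, they obtain the rate $n^{-1/2}+\epsilon_\gamma\epsilon_\alpha$, with an additional $\epsilon_\gamma^2$ outside the mixed-bias case. Their functionals need not be pointwise and they allow covariate shift, but the pair $(\gamma,\alpha)$ is fixed. For $K=1$ and $\theta=(f,h)$, our bound is of their type. The additions here are the optimization over parametrizations and the exact dependence on the graph. Our testing step uses the random-sign mixtures of \cite{Rob09,BKW}, and the four-point perturbation in Lemma~\ref{l:four} is related to the two-step perturbation of \cite{JS}. The main new step is Lemma~\ref{l:count}, together with the counting argument in the proof of Theorem~\ref{t:graph}.

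Recent work \cite{GYCF,Gu,HS} lets the analyst use a learner's function class, with separate approximation and stochastic error budgets. That is a different source of information from fixed pilots, and our bounds do not apply to it.
\end{remark}

\subsection{Semiparametric model with slowly estimated original nuisance functions}\label{s:slow}

The parametrizations $\theta^\sigma$ assign the smallest errors to $f$. In applications, $f$ may instead be the part that is hard to learn. We call $\theta_1,\dots,\theta_b$ \emph{variation independent of $f$} if, for some $s$, the map $\eta\mapsto(f,\theta_1,\dots,\theta_b)((1+\eta^\top s)Q_0)$ has a surjective derivative at $0$.

\begin{theorem}[The cost of a slow first stage]\label{t:slow}
Let Assumptions~\ref{a:1} and \ref{a:2} hold, and let every $\partial^2_{f_lf_m}\psi^*$ be free.
\begin{itemize}
\item[(i)] Let $\delta_i=n^{-\alpha_i}$ as in Corollary~\ref{c:exp}, and let $b$ be the number of exponents that are at least $1/4$. If $R_{n,\infty}(\theta,\delta)=O(n^{-1/2})$ and $\theta_1,\dots,\theta_b$ are variation independent of $f$, then $b\ge K(K+3)/2$.
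\item[(ii)] Suppose that the real parts of the eigenvalues of $J(Q)$ have a positive lower bound on $\Q$, as they do for stagewise strongly convex criteria. Then there is a parametrization consisting of $b=K(K+3)/2$ functionals variation independent of $f$, followed by $f$, for which
\[
R_{n,3}(\theta,\delta)\le C\{n^{-1/2}+\delta_b\delta_{b+K}+\delta_{b+K}^3\}.
\]
In particular, exponent $1/3$ for the first $b$ functions and $1/6$ for $f$ gives the root-$n$ rate.
\end{itemize}
\end{theorem}

\begin{remark}[Comparison with \cite{MSZ,BJNW,ET}]
Higher-order orthogonality \cite{MSZ} relaxes the $n^{-1/4}$ requirement when the model admits it. For finite-dimensional nuisance parameters, \cite{BJNW} obtain every order from independent copies of the data, with as little as one additional scalar nuisance parameter. With atomless covariates, \cite{ET} show that pointwise curvature rules out an exact second-order correction of finite variance. Theorem~\ref{t:slow} concerns the weaker goal of removing only the squared error of $\hat f$. It shows that the number of accurate auxiliary functions must then grow quadratically in $K$, whichever estimator is used.
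\end{remark}

\section{Application to complier effects with a binary instrument}\label{s:iv}

Let $V=(Y,D,Z)$, with outcome $Y\in[0,1]$, binary treatment $D$ and binary instrument $Z$. As in \cite[Section 3]{Ren}, we assume conditional independence of the instrument, exclusion, relevance and monotonicity. Let $\Q$ consist of the laws generated under these assumptions for which the log-odds $f$ of $Z=1$ satisfies $|f|<B$. By the weighting identity of Abadie \cite{Aba}, the target
\[
\beta=E\big[\{Y(1)-Y(0)\}1\{D(1)>D(0)\}\big]
\]
has our form with $K=1$ and
\[
\phi(f;v)=yz(1+e^{-f})-y(1-z)(1+e^f),\qquad r(f;v)=\operatorname{expit}(f)-z .
\]
The auxiliary function in \cite{Ren} is $h_0=E[\partial_f\phi\mid X]=-\operatorname{expit}'(f)\,h$. Other natural nuisance functions include the complier response functions, the compliance probability and the regressions $E[Y\mid Z=z,X]$.

Let $Q_0$ be the law obtained when $Z$, $Y(0)$ and $Y(1)$ are fair coins, the three compliance types are equally likely, and these four variables are independent. All the functionals just mentioned are smooth near $Q_0$.

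\begin{theorem}\label{t:iv}
In this model the following statements hold.
\begin{itemize}
\item[(i)] Every parametrization has a constant $c>0$ with $R_{n,\infty}(\theta,\delta)\ge c(n^{-1/2}+\delta_1\delta_2)$.
\item[(ii)] The score of \cite{Ren} attains this order when the pilots for $f$ and $h_0$ have $L^2$ errors $\delta_1$ and $\delta_2$, respectively.
\item[(iii)] Suppose that all rate exponents are below $1/2$, and that the functions with exponent at least $1/4$ are variation independent of $f$. Then root-$n$ estimation requires at least two such functions. In particular, if only $f$ and $h_0$ are estimated, the exponent for $f$ must be at least $1/4$.
\end{itemize}
\end{theorem}

Thus, when the propensity score has the smallest error, no additional nuisance functions improve on the product of the two smallest errors. When it is estimated slowly, one auxiliary function is not enough. The augmented weighting estimator \cite{RRZ}, with its two outcome regressions, then uses the smallest number allowed by (iii).

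\section{Conclusion}\label{s:con}

Under the stated rank and independence conditions, the best use of a given set of nuisance error rates is either to estimate the conditional target directly or to assign the rates to the functions in the orthogonal score \eqref{e:score}. No smooth reparametrization does better. The admissible rates are determined by the dependence graph, and the sequential structure studied in \cite{Ren} is the most favorable case.

The results are restricted to targets of mean type in locally unrestricted models. They concern fixed functionals of the conditional law, and the constants in the lower bounds depend on those functionals. Parametrizations that vary with $n$, with $x$ or with earlier pilots are not covered. Neither is additional structure, such as smoothness in $x$.

\appendix

\section{Notation and a local submodel}\label{s:not}

Let $s\in\R^d$ be a vector of bounded functions with $Q_0s=0$ that includes the centered components of $\nabla_\zeta\psi^*(\zeta_0;\cdot)$. Under Assumption~\ref{a:2}, let it include all centered components of $\xi(\zeta_0;\cdot)$. For small $\eta$ we have $Q_\eta=(1+\eta^\top s)Q_0\in\Q$. We write $\zeta(\eta)$, $\Phi(\eta)$ and $\theta(\eta)$ for the values at $Q_\eta$, and $D$ for differentiation in $\eta$. By the implicit function theorem, $\zeta$ and $\Phi$ are $C^3$.

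The function $\Psi(\zeta,\eta)=Q_\eta\psi^*(\zeta;V)$ is affine in $\eta$. It satisfies $\nabla_\zeta\Psi(\zeta(\eta),\eta)=0$ and $\Psi(\zeta(\eta),\eta)=\Phi(\eta)$. Its Hessian in $\zeta$ at $\zeta(\eta)$ is the nonsingular matrix
\[
G=\begin{pmatrix}A&J^\top\\ J&0\end{pmatrix},\qquad A=Q_\eta\,\partial^2_{ff}\psi^*(\zeta(\eta);V).
\]
Differentiating the two identities gives, for $w,w'\in\R^d$,
\begin{equation}\label{e:hess}
D\zeta\,w=-G^{-1}Q_0\{\nabla_\zeta\psi^*(\zeta(\eta);V)\,s^\top w\},\qquad
D^2\Phi[w,w']=-(D\zeta\,w)^\top G\,(D\zeta\,w').
\end{equation}
Define also
\[
\dot G(w)=Q_0\{\nabla^2_\zeta\psi^*(\zeta(\eta);V)\,s^\top w\}
=\begin{pmatrix}\dot A&\dot J^\top\\ \dot J&0\end{pmatrix}.
\]
At $\eta=0$, the matrix $Q_0\{\nabla_\zeta\psi^*s^\top\}$ contains a nonsingular covariance matrix and so has full row rank. Under Assumption~\ref{a:2} the same is true of $Q_0\{\xi s^\top\}$. By continuity, the following hold on a ball $\mathcal O$ around $0$.
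\begin{itemize}
\item[(F1)] $D\zeta$ maps onto $\R^{2K}$.
\item[(F2)] Under Assumption~\ref{a:2}, as $w$ ranges over $\ker D\zeta$, the entries of $\dot G(w)$ listed in $\xi$ take arbitrary values. Entries that are not free are zero, because $Q_0s=0$.
\end{itemize}
In particular, $D^2\Phi$ has $K$ positive and $K$ negative eigenvalues for every graph.

Fix a parametrization $\theta$. For $0\le a\le N$ put
\[
\Theta_a=(\theta_1,\dots,\theta_a),\qquad F_a=\ker D\Theta_a,\qquad E_a=D\zeta\,F_a,
\]
with $F_0=\R^d$. These spaces decrease with $a$. By (F1),
\begin{equation}\label{e:dim}
\dim E_a\ge2K-a .
\end{equation}

We now shrink $\mathcal O$ finitely many times to a nonempty open subset, which need not contain $0$. First, the set where a $C^1$ map has maximal rank is open. We may therefore assume that all maps $\Theta_a$ and $(\Theta_a,\zeta)$ have constant rank on $\mathcal O$. The spaces $F_a$ then vary continuously. Second, $D^2\Phi\ne0$, so we may assume that $D\Phi\ne0$ on $\mathcal O$. Third, for each pair $a\le b$ we may assume that the restriction of $D^2\Phi$ to $F_a\times F_b$ is zero either at every point of $\mathcal O$ or at no point of it. In the first case we call $(a,b)$ a \emph{null pair}. By \eqref{e:hess}, this means that $E_a$ and $E_b$ are $G$-orthogonal throughout $\mathcal O$.

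Finally, fix $\eta_*\in\mathcal O$. Spaces and derivatives are evaluated at $\eta_*$ unless stated otherwise. All lower bounds use the constant pilots $\hat\theta\equiv\theta(\eta_*)$.

\section{Two lemmas}

\begin{lemma}\label{l:four}
There is $c>0$ such that $R_{n,\infty}(\theta,\delta)\ge cn^{-1/2}$ and, whenever $i\le j$ and $(i-1,j-1)$ is not null,
\[
R_{n,\infty}(\theta,\delta)\ge c\min\{\delta_1,\delta_i\delta_j\}.
\]
\end{lemma}

\begin{proof}
Choose $w$ with $D\Phi\,w\ne0$, and compare the laws with $P_x\equiv Q_{\eta_*}$ and $P_x\equiv Q_{\eta_*+\kappa n^{-1/2}w}$. For small fixed $\kappa$, both meet the error bounds, since $\delta_1\ge n^{-1/2}$. Their targets differ by order $\kappa n^{-1/2}$, and their $\chi^2$ divergence is $O(\kappa^2/n)$. Le Cam's two-point argument gives the first bound. We prove the second in three steps.

\emph{Step 1: an adapted surface.} Let $d_a$ be the rank of $\Theta_a$. The functions $\theta_k$ with $d_k>d_{k-1}$ have independent differentials. Center them at $\eta_*$ and complete them to a $C^2$ chart $y$ from a neighborhood of $\eta_*$ onto a cube, with $y(\eta_*)=0$. By constancy of the ranks, $\theta_k$ is a function of $y_1,\dots,y_{d_k}$ only, and $F_a$ is the common kernel of $Dy_1,\dots,Dy_{d_a}$.

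Choose $w\in F_{i-1}$ and $w'\in F_{j-1}$ with $D^2\Phi[w,w']=1$, and put
\[
\chi(t_1,t_2)=y^{-1}(t_1Dy\,w+t_2Dy\,w').
\]
Then $\theta_k\circ\chi$ does not depend on $t_1$ if $k<i$, and does not depend on $t_2$ if $k<j$. Hence, for small $t_1,t_2\ge0$,
\begin{equation}\label{e:box}
|\theta_k(\chi(t_1,t_2))-\theta_k(\eta_*)|\le C\big(t_11\{k\ge i\}+t_21\{k\ge j\}\big).
\end{equation}

\emph{Step 2: four laws.} For a $C^2$ function $\varphi$, write
\[
\Delta\varphi=\varphi(t_1,t_2)-\varphi(t_1,0)-\varphi(0,t_2)+\varphi(0,0).
\]
This is the integral of $\partial_{12}\varphi$ over a rectangle, so it equals $t_1t_2\{\partial_{12}\varphi(0,0)+o(1)\}$ as $\max(t_1,t_2)\to0$. Define
\[
\eta_1=\eta_*-\Delta\chi,\qquad\eta_2=\chi(t_1,t_2),\qquad\eta_3=\chi(t_1,0),\qquad\eta_4=\chi(0,t_2).
\]
Then $\eta_1+\eta_2=\eta_3+\eta_4$, and therefore $Q_{\eta_1}+Q_{\eta_2}=Q_{\eta_3}+Q_{\eta_4}$. Since $\partial_{12}(\Phi\circ\chi)(0,0)=1+D\Phi\,\partial_{12}\chi(0,0)$,
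\begin{align}
\Phi(\eta_1)+\Phi(\eta_2)-\Phi(\eta_3)-\Phi(\eta_4)
&=\Delta(\Phi\circ\chi)-D\Phi\,\Delta\chi+O(t_1^2t_2^2)\nonumber\\
&=t_1t_2\{1+o(1)\}.\label{e:gap}
\end{align}
Take $t_1=\kappa\min\{\delta_i,\delta_1/\delta_j\}$ and $t_2=\kappa\delta_j$, so that $t_1t_2=\kappa^2\min\{\delta_i\delta_j,\delta_1\}$. For small fixed $\kappa$, the quantity in \eqref{e:gap} is at least $t_1t_2/2$. Moreover, all four points satisfy $|\theta_k(\eta)-\theta_k(\eta_*)|\le\delta_k$ for every $k$. For $\eta_2,\eta_3,\eta_4$ this follows from \eqref{e:box} and the ordering of the errors. For $\eta_1$ it follows from $|\Delta\chi|\le C\kappa^2\delta_1$.

\emph{Step 3: mixtures.} Divide the covariate space into $M$ cells of equal probability, and each cell into two halves of equal probability. Under the first prior, independent fair coins decide which half of each cell has conditional law $Q_{\eta_1}$ and which has $Q_{\eta_2}$. The second prior uses $Q_{\eta_3}$ and $Q_{\eta_4}$ in the same way. All these laws meet the error bounds in the supremum norm. The target is constant under each prior, and the two values differ by at least $t_1t_2/4$.

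With probability at least $1-n^2/M$, the $X_i$ fall in distinct cells. Given any such covariates, the $V_i$ are independent with law $(Q_{\eta_1}+Q_{\eta_2})/2$ under both priors. The two Bayes risks of any estimator therefore sum to at least $(1-n^2/M)t_1t_2/4$. Taking $M=2n^2$ completes the proof.
\end{proof}

\begin{lemma}\label{l:count}
Let $(a,b)$ be a null pair. Consider the linear forms
\[
w\mapsto u^\top\dot G(w)u'\qquad(u\in E_a,\ u'\in E_b)
\]
on $\ker D\zeta$. If $m$ of them are linearly independent, then $b\ge2K-\dim E_b+m$.
\end{lemma}

\begin{proof}
By the constant rank theorem, $(\Theta_a,\zeta)$ maps a neighborhood of $\eta_*$ onto a submanifold. Its tangent space at the image of $\eta$ is the range of $D(\Theta_a,\zeta)(\eta)$, and
\[
E_a(\eta)=\{u:(0,u)\text{ belongs to this range}\}.
\]
Near $\eta_*$, the space $E_a(\eta)$ is thus determined by the value of $(\Theta_a,\zeta)(\eta)$. The same holds with $b$ in place of $a$.

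Let $w\in F_b\cap\ker D\zeta$. Again by the constant rank theorem, there is a $C^1$ curve $\eta(t)$ with $\eta(0)=\eta_*$ and $\eta'(0)=w$ along which $(\Theta_b,\zeta)$ is constant. Since $a\le b$, both $E_a$ and $E_b$ are constant along this curve. The pair is null, so for $u\in E_a$ and $u'\in E_b$,
\[
u^\top Q_{\eta(t)}\{\nabla^2_\zeta\psi^*(\zeta(\eta_*);V)\}\,u'=0\qquad\text{for all small }t.
\]
Differentiating at $t=0$ gives $u^\top\dot G(w)u'=0$.

All the forms therefore vanish on $F_b\cap\ker D\zeta$. By (F1), this space has dimension at most $d-2K-m$. Consequently,
\[
d-b\le\dim F_b=\dim E_b+\dim(F_b\cap\ker D\zeta)\le\dim E_b+d-2K-m.\qedhere
\]
\end{proof}

\section{Proofs of Theorems \ref{t:seq}--\ref{t:iv}}

\subsection{Proof of Theorem \ref{t:seq}}

For $i\le K$, inequality \eqref{e:dim} gives $\dim E_{i-1}+\dim E_{2K-i}\ge2K+1$. Two such subspaces cannot be orthogonal for the nonsingular form $G$ on $\R^{2K}$. Hence $(i-1,2K-i)$ is not null. Applying Lemma~\ref{l:four} with $j=2K+1-i$ and maximizing over $i$ proves (i). Part (ii) follows from Proposition~\ref{p:upper}, since $\rho=\rho_0$ for an acyclic graph.\qed

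\subsection{Proof of Theorem \ref{t:graph}}

The \emph{leading index} of a nonzero vector is the position of its first nonzero coordinate. By row reduction, the nonzero vectors of a subspace $E$ have exactly $\dim E$ distinct leading indices. Define subsets of $[K]$ by
\[
\Lambda_a=\{l:l\text{ is a leading index of }E_a\},\qquad
M_a=\{k:K+k\text{ is a leading index of }E_a\}.
\]
Then $\dim E_a=|\Lambda_a|+|M_a|$. The sets $\Lambda_a$ decrease with $a$, and \eqref{e:dim} gives $|\Lambda_a|\ge K-a$. We claim that
\begin{equation}\label{e:iso}
b\ge K+|\Gamma(\Lambda_a)|\qquad\text{for every null pair }(a,b).
\end{equation}

\emph{Step 1: two families of forms.} For $l\in\Lambda_b$, choose $p_l\in E_b\subseteq E_a$ with leading index $l$, and put
\[
\lambda_l(w)=p_l^\top\dot G(w)p_l .
\]
For $k\in M_b\cap\Gamma(\Lambda_a)$, choose $l(k)\in I_k\cap\Lambda_a$, with the rule that $l(k)=k$ whenever $k\in\Lambda_a$. Choose $u_k\in E_a$ with leading index $l(k)$ and $u'_k\in E_b$ with leading index $K+k$. The first $K$ coordinates of $u'_k$ vanish, so
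\begin{equation}\label{e:nu}
\nu_k(w):=u_k^\top\dot G(w)u'_k=\sum_{i\ge k}\ \sum_{j\ge l(k)}(u'_k)_{K+i}\,\dot J_{ij}\,(u_k)_j ,
\end{equation}
where $i,j\le K$. The coefficient of $\dot J_{k,l(k)}$ is nonzero.

\emph{Step 2: linear independence.} Suppose that $\sum_lc_l\lambda_l+\sum_kc'_k\nu_k=0$ on $\ker D\zeta$. If some $c_l$ is nonzero, take the smallest such $l$. By (F2) and condition (a), there is $w\in\ker D\zeta$ for which $\dot A_{ll}=1$ and all other entries of $\dot G$ vanish. Then $\lambda_l(w)\ne0$, whereas $\lambda_{l'}(w)=0$ for $l'>l$ and $\nu_k(w)=0$ for all $k$. This is a contradiction, so all $c_l$ vanish.

If some $c'_k$ is nonzero, choose such a $k$ for which $k+l(k)$ is smallest. By (F2) and condition (b), there is $w\in\ker D\zeta$ for which $\dot J_{k,l(k)}=1$ and all other entries of $\dot J$ vanish, except possibly $\dot J_{l(k),k}$. For any $k'$ with $c'_{k'}\ne0$, every term of \eqref{e:nu} other than $(i,j)=(k',l(k'))$ has $i+j>k+l(k)$ and so vanishes at $w$. Thus $\nu_k(w)\ne0$, and $\nu_{k'}(w)\ne0$ requires
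\[
(k',l(k'))=(k,l(k))\qquad\text{or}\qquad(k',l(k'))=(l(k),k).
\]
In the second case $k=l(k')\in\Lambda_a$, so our rule gives $l(k)=k$. In both cases $k'=k$, which is again a contradiction.

\emph{Step 3: counting.} Lemma~\ref{l:count} applies with $m=|\Lambda_b|+|M_b\cap\Gamma(\Lambda_a)|$. It gives
\[
b\ge2K-|M_b\setminus\Gamma(\Lambda_a)|\ge2K-\{K-|\Gamma(\Lambda_a)|\},
\]
which is \eqref{e:iso}.

\emph{Step 4: the ordering.} Since the sets $\Lambda_a$ are nested, there is an ordering $\sigma$ in which each of them is a final segment. Because $|\Lambda_{i-1}|\ge K-i+1$, we have $L_i^\sigma\subseteq\Lambda_{i-1}$. Let $j=K+|\Gamma(L_i^\sigma)|$. If $(i-1,j-1)$ were null, \eqref{e:iso} would give
\[
j-1\ge K+|\Gamma(\Lambda_{i-1})|\ge j,
\]
which is impossible. Lemma~\ref{l:four} therefore applies for every $i\le K$, and (i) follows. Part (ii) follows from (i) and Proposition~\ref{p:upper}.\qed

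\subsection{Proof of Theorem \ref{t:slow}}

(i) Enlarge $s$ in Appendix~\ref{s:not} so that $D(f,\Theta_b)$ is surjective at $0$, and take the initial ball small enough that this persists. Then $E_b$ projects onto the first $K$ coordinates.

Since $\alpha_1<1/2$ and $\alpha_{b+1}<1/4$, we have $\sqrt n\min\{\delta_1,\delta_{b+1}^2\}\to\infty$. By Lemma~\ref{l:four}, the pair $(b,b)$ must be null. Thus $E_b$ is $G$-orthogonal to itself, and $\dim E_b\le K$.

Choose $p_1,\dots,p_K\in E_b$ that project onto the standard basis of $\R^K$. By (F2), we can take $\dot J=0$ and an arbitrary symmetric $\dot A$, and then $p_l^\top\dot G(w)p_m=\dot A_{lm}$. The $K(K+1)/2$ forms with $l\le m$ are therefore independent. Lemma~\ref{l:count} gives $b\ge K+K(K+1)/2$.

(ii) Put $A(Q)=Q\,\partial^2_{ff}\psi^*(\zeta(Q);V)$. Let $S(Q)$ solve
\[
SJ+J^\top S=-A,
\]
and put $e(Q)=h(Q)-S(Q)f(Q)$. The eigenvalues of the map $S\mapsto SJ+J^\top S$ are sums of two eigenvalues of $J$. The map is therefore invertible, and by compactness its inverse is uniformly bounded. It follows that $S$ is unique, symmetric, bounded on $\Q$ and $C^2$ in $\eta$. The entries of $e$ and the upper triangle of $S$ give $K(K+3)/2$ functionals.

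By (F2), directions in $\ker D\zeta$ with $\dot J=0$ change $S$ arbitrarily. Together with (F1), this shows that $(f,h,S)$ has a surjective derivative. Hence so does $(f,e,S)$, which proves variation independence.

Truncate the pilots and estimate $\beta$ by
\[
\mathbb P_n\{\phi(\hat f;V)+(\hat e+\hat S\hat f)^\top r(\hat f;V)\}.
\]
The summand is bounded. Fix $X=x$, and write $Q=P_x$ and $t=\hat f-f$. We have $Qr(\hat f;V)=Jt+O(|t|^2)$ and $e+S\hat f=h+St$. The conditional mean of the summand is thus
\[
\Phi(Q)+\tfrac12t^\top At+t^\top SJt+O\{|t|^3+(|\hat e-e|+|\hat S-S|)|t|\}.
\]
The quadratic terms cancel by the definition of $S$. Integrating over $X$ and applying the Cauchy--Schwarz inequality proves the bound.\qed

\subsection{Proof of Theorem \ref{t:iv}}

Assumption~\ref{a:1}(a,b) is immediate. For (c), let $Q$ have density close to one with respect to $Q_0$, and write $q_{yd|z}=Q(Y=y,D=d\mid Z=z)$. Give mass $q_{y1|0}$ to always-takers with outcome $y$, and mass $q_{y0|1}$ to never-takers with outcome $y$. For compliers, use the marginal masses $q_{y1|1}-q_{y1|0}$ for $Y(1)$ and $q_{y0|0}-q_{y0|1}$ for $Y(0)$. These equal $1/6$ at $Q_0$, so they are positive nearby. Both sum over $y$ to the mass that remains for compliers. Drawing $Z$ independently yields an instrumental variable model that generates $Q$.

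Up to terms that do not depend on $v$, the vector $\xi$ consists of
\[
-yze^{-f}-y(1-z)e^f,\qquad -z,\qquad yze^{-f}-y(1-z)e^f .
\]
These span the same space as $z$, $yz$ and $y(1-z)$, whose covariance matrix under $Q_0$ is nonsingular. Hence Assumptions~\ref{a:1}(d) and \ref{a:2} hold, and $\partial^2_{ff}\psi^*$ is free.

Part (i) is Theorem~\ref{t:seq} with $K=1$, since $\delta_1\delta_2\le\delta_1$. For (ii), the score of \cite{Ren} is \eqref{e:score} with $\hat h=-\hat h_0/\operatorname{expit}'(\hat f)$. After truncation this pilot has error $O(\delta_2)$, so Proposition~\ref{p:upper} applies. Part (iii) is Theorem~\ref{t:slow}(i) with $K=1$. For its last sentence, note that $(f,h_0)$ is a smooth invertible transformation of $\zeta$. By (F1), $h_0$ is therefore variation independent of $f$.\qed

\section{Proofs of Proposition \ref{p:upper} and Corollary \ref{c:exp}}

\subsection{Proof of Proposition \ref{p:upper}}

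Truncation does not increase the errors. For $Q\in\Q$ with $\zeta(Q)=(f,h)$,
\[
Q\psi^*(\hat f,\hat h;V)-\Phi(Q)=Q\{\psi^*(\hat f,h;V)-\psi^*(f,h;V)\}+(\hat h-h)^\top Qr(\hat f;V).
\]
The first term is $O(|\hat f-f|^2)$ by the definition of $h$. Also, $|Qr_k(\hat f;V)|\le C\sum_{l\in I_k}|\hat f_l-f_l|$. The absolute bias is therefore at most
\[
C\sum_l\|\hat f_l-f_l\|_2^2+C\sum_k\sum_{l\in I_k}\|\hat h_k-h_k\|_2\|\hat f_l-f_l\|_2 .
\]
The first sum is $O(\delta_K^2)$, and $\delta_K^2\le\rho_\sigma$. In the second, $l=\sigma(i)\in I_k$ implies $k\in\Gamma(L_i^\sigma)$. Then $h_k$ has position at most $K+|\Gamma(L_i^\sigma)|$ in $\theta^\sigma$, so every term is at most $\rho_\sigma$.

Since $\psi^*$ is Lipschitz in $\zeta$ on the truncated range, $(\mathbb P_n-P)\{\psi^*(\hat\zeta;V)-\psi^*(\zeta;V)\}$ has variance $O(\delta_{2K}^2/n)$. This proves (i). For (ii), the estimator $\mathbb P_n\hat\theta_1(X)$ has bias at most $\delta_1$ and variance $O(1/n)$.\qed

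\subsection{Proof of Corollary \ref{c:exp} and the entries of Table \ref{tab}}

Since $\sqrt n\,\delta_1\to\infty$, parts (i) and (ii) follow from Theorems~\ref{t:seq} and \ref{t:graph} and Proposition~\ref{p:upper}. For (iii), put $\omega_i=|\Gamma(L_i^\sigma)\setminus L_i^\sigma|$. Then $K+|\Gamma(L_i^\sigma)|=2K+1-i+\omega_i$, so the sum of exponents in (ii) equals $2\bar\alpha-\tau\omega_i$. Minimizing over $i$ and maximizing over $\sigma$ gives $2\bar\alpha-\tau\,\mathrm{pw}$.

For a directed cycle, every ordering has $\omega_i\ge1$ for $i\ge2$, with equality for the order along the cycle. For successive stages, let $K_{s-1}<i\le K_s$. Every set of $K-i+1$ indices meets one of the first $s$ stages. Hence $|\Gamma(L_i^\sigma)|\ge K-K_{s-1}$, with equality for the order of the stages. These observations give the middle rows of Table~\ref{tab}. The last row is the case of a single stage, and the first was derived in subsection~\ref{s:seq}.\qed

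\end{document}
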